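# The Critical Kernel Width for Sample-Based Learning with Coulomb Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study noise-free gradient descent, in continuous time, on the Coulomb energy between two kernel density estimators of width $\varepsilon$ on the torus of dimension $d\ge2$. One estimator is built from $m$ training points and the other from $n$ model points. The window is a compactly supported bump, and $n$ is infinite or at least a fixed power of $1/\varepsilon$.

Firstly, we prove that a narrow kernel memorizes sufficiently separated training points by a law which does not depend on the data. From a uniform start, the fraction of model points not yet captured by a training point is $1/(1+t)+O(\varepsilon)$ on a fixed time interval.

Secondly, for independent samples and $\varepsilon\to0$, learning converges to the population gradient flow for all smooth positive initial and target densities if and only if $m\varepsilon^{d-1}\to\infty$.

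Finally, we identify the different limit equation which arises when $m\varepsilon^{d-1}$ is small. It holds for short times, and on any fixed time interval once a vanishing fraction of near-duplicates is removed from the sample.

## I. Introduction

Sample-based unsupervised learning treats model points and training points as opposite charges and lets the model points move downhill. The Poisson equation theorem [1] singles out the kernels with $-\nabla^2k=\delta$ for this task. Hochreiter and Obermayer [2] accordingly propose the Coulomb kernel as the optimal one, and give a $1/t$ bound for the difference of the densities. Coulomb GANs [3] build on this proposal, and the dynamics is now studied as a gradient flow of the maximum mean discrepancy [4].

If the target is a density, the dynamics is well understood. Boufadène and Vialard [5] and Chizat, Colombo, Colombo and Fernández-Real [6] prove exponential convergence for densities bounded above and below. Lee and Ghosal [7] replace the model density by particles. These results suggest that the rate $1/t$ is too pessimistic.

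A learner, however, has only a training sample. Moreover, no smooth kernel solves the Poisson equation, so a width $\varepsilon$ must be chosen. We ask whether the density theory describes learning when the sample is large and the width is small.

The answer depends on
$$\lambda=m\varepsilon^{d-1},$$
because the strongest pull of a single training point is of order $1/\lambda$. We work on the torus, with a compactly supported window and $n\ge\varepsilon^{-30d^2}$ model points. The value $n=\infty$ is allowed.

- For a uniform start and any sufficiently separated training set, the model at time $t\le T$ is, up to $O(\varepsilon)$, a mixture of its initial distribution and the training set. The weights are $1/(1+t)$ and $t/(1+t)$ (Theorem 1). Here the $1/t$ law is exact, and it is a law of memorization.
- For independent samples, the density theory is valid for all smooth positive densities if and only if $\lambda\to\infty$ (Theorems 2 and 3).

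The critical width $m^{-1/(d-1)}$ is much smaller than the spacing $m^{-1/d}$ of the data. It cannot be detected from the value of the cost function, since at this width the cost between the sample and its density still tends to zero.

The closest earlier work concerns systems in which charges of both signs move. Garroni, van Meurs, Peletier and Scardia [8] prove a mean-field limit for a logarithmic kernel whose regularization vanishes slowly, and give counterexamples when it vanishes fast. Limits are also known on the line with annihilation [9], and in the plane with noise and without annihilation [10]. For the learning problem we obtain the exact threshold and the limit below it, in every dimension $d\ge2$. We use neither noise nor an annihilation rule: the capture of model points is derived from a smooth differential equation.

Several ideas are borrowed. Computing a capture rate from Gauss's law goes back to Langevin [11]. For $\varepsilon=0$, $n=\infty$ and a uniform start, our limit is formally a time change of gravitational allocation [12], [13]. Theorem 2 uses the modulated energy method of Duerinckx and Serfaty [14]. Lemma 2 uses a covering argument of Kolmogorov–Tikhomirov type [15].

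## II. The Learning Rule and Its Two Limits

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Let $-\nabla^2k=\delta-1$ and $K=-\nabla k$. Near zero, $K$ differs by a smooth field from $K_0(z)=z/(|S^{d-1}||z|^d)$.

The window $\varphi$ is a radial probability density which is positive for $|x|<1/2$ and zero elsewhere. We assume $\|D^q\varphi\|_\infty\le C^{q+1}(q!)^2$ for all $q$. The usual bump $c\exp(-1/(1-4|x|^2))$ qualifies. Put
$$\varphi_\varepsilon=\varepsilon^{-d}\varphi(\cdot/\varepsilon),\qquad \eta=\varphi*\varphi,\qquad \eta_\varepsilon=\varphi_\varepsilon*\varphi_\varepsilon,\qquad K_\varepsilon=K*\eta_\varepsilon .$$

The training points $y_1,\dots,y_m$ have the empirical distribution $\nu_m$. The model points $x_1(t),\dots,x_n(t)$ have the empirical distribution $P_t$. They start independently from a smooth positive density $\mu_0$, and we write $M=\max\mu_0$. The cost is the Coulomb energy
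$$L=\tfrac12\|K*\varphi_\varepsilon*(P_t-\nu_m)\|_2^2,$$
and the learning rule is
$$\dot x_i=-n\nabla_{x_i}L=E(t,x_i),\qquad E=K_\varepsilon*(P_t-\nu_m). \tag{1}$$
For $n=\infty$ we start from $P_0=\mu_0$ and transport $P_t$ by $E$.

We write $W_1$ for the Wasserstein distance. Constants may depend on $d,\varphi$, the time horizon $T$ and the smooth densities involved, but never on $\varepsilon,m,n$ or the training set. We use the elementary bounds
$$|K_\varepsilon(z)|\le \frac{C}{(|z|+\varepsilon)^{d-1}},\qquad |\nabla K_\varepsilon(z)|\le \frac{C}{(|z|+\varepsilon)^{d}},\qquad \|K(\cdot-x)-K(\cdot-x')\|_1\le C|x-x'|^{1/2}. \tag{2}$$
For $|\varepsilon z|\le1/4$, Newton's theorem gives
$$K_\varepsilon(\varepsilon z)=\varepsilon^{1-d}G(z)+O(1),\qquad G(z)=K_0(z)\int_{|z'|\le|z|}\eta(z')\,dz'. \tag{3}$$
The field $G$ is smooth and odd, and it equals $K_0$ for $|z|\ge1$. For $|z|\le2$ we have $G(z)\cdot z\ge c|z|^2$ and $G(z)=c_0z+O(|z|^2)$, where $c_0=\eta(0)/d>0$.

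Let $\nu$ be a smooth positive probability density. The *population flow* is
$$\partial_tu+\nabla\cdot\big(u\,K*(u-\nu)\big)=0,\qquad u_0=\mu_0. \tag{4}$$
By [6, Theorem 1.2] it has a global smooth solution, which converges exponentially to $\nu$.

The competing limit is given by the *capture equations*
$$\partial_t\mu+\nabla\cdot(\mu\bar E)=-a\nu\mu,\qquad \partial_ta=-a\mu,\qquad \bar E=K*(\mu-a\nu), \tag{5}$$
with initial values $\mu_0$ and $a_0=1$. Here $\mu$ is the density of free model points, and $a(t,y)$ is the unfilled part of a training point at $y$. The total model density is
$$v=\mu+(1-a)\nu .$$

**Lemma 1 (Capture Equations)** *System (5) has a unique global smooth solution, and*
$$\frac1{t+1/\min\mu_0}\le\mu_t\le\frac1{t+1/M},\qquad 0<a_t\le\frac1{1+t\min\mu_0}. \tag{6}$$
*If $\mu_0=1$, then $\mu=a=1/(1+t)$. If $\mu_0\ne\nu$, then there is no interval $[0,T]$ with $T>0$ on which $v=u$.*

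**Proof.**

STEP 1 — The solution exists for all times.

Local existence and uniqueness follow from the usual iteration for transport equations in Hölder spaces. The integral of $\mu-a\nu$ stays zero. Hence $\nabla\cdot\bar E=\mu-a\nu$, and
$$\partial_t\mu+\bar E\cdot\nabla\mu=-\mu^2. \tag{7}$$
Integration along characteristics gives (6) and the formula for $\mu_0=1$.

Let $Y=\|\nabla\mu\|_\infty+\|\nabla a\|_\infty$. Since $\mu-a\nu$ is bounded, the logarithmic potential estimate [16, Chapter 4] gives $\|\nabla\bar E\|_\infty\le C\log(2+Y)$. Differentiating the equations yields $Y'\le CY\log(2+Y)$. So $Y$ stays finite, and the higher norms obey linear Gronwall inequalities.

STEP 2 — The two limits differ.

We have $\partial_tv=-\nabla\cdot(\mu\bar E)$ and $\bar E=K*(v-\nu)$. If $v=u$, then $\nabla\cdot((1-a)\nu\bar E)=0$. Testing with the potential $k*(v-\nu)$ gives $\int(1-a)\nu|\bar E|^2=0$. For $t>0$ we have $a<1$, so $v_t=\nu$. Hence $\mu_0=\nu$. ∎

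## III. Narrow Kernels Memorize

### A. From model points to a density

The Lipschitz constant of $E$ can be a power of $1/\varepsilon$. A direct Gronwall comparison with the case $n=\infty$ would therefore require exponentially many model points. We instead transport the density $\mu_0$ by the random field $E$ itself, and call the result $p_t$.

**Lemma 2 (Finite Model Sample)** *Let $\varepsilon$ be small and $n\ge\varepsilon^{-30d^2}$. With probability at least $1-\exp(-1/\varepsilon)$, the following holds for all training sets and all $t\le T$:*
$$W_1(P_t,p_t)\le C\varepsilon^{d+3},\qquad E=K_\varepsilon*(p_t-\nu_m)+e,\qquad |e|+|\nabla\cdot e|\le\varepsilon. \tag{8}$$
*For $n=\infty$ it holds with $P=p$ and $e=0$.*

**Proof.**

STEP 1 — The field lies in a class which does not depend on $n$ or on the data.

Write (1) as $\dot X=b(X)$ and $E(t,x)=g(x,X(t))$. Give configurations the norm $\max_i|x_i|$. The assumption on $\varphi$ implies that the multilinear maps $D^qb$ and $D^qg$ have norm at most $A^{q+1}(q!)^2$, where $A=C\varepsilon^{-d}$.

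A time derivative acts as $b\cdot\nabla_X$. By the product rule, a space-time derivative of $E$ of order $q$ is a sum of at most $q!$ terms. Each term has at most $q+1$ factors, which are derivatives of $g$ or $b$ with orders adding up to $q$. Therefore
$$|\partial^\beta E|\le A^{2q+1}(q!)^3\qquad\text{for }|\beta|=q .$$
Let $\mathcal V$ be the class of all fields on $[0,T]\times\mathbb T$ with these bounds.

STEP 2 — This class has an exponentially fine net of polynomial entropy.

Take $q=\lceil A^4\rceil$, and divide $[0,T]\times\mathbb T$ into $O(A^{10(d+1)})$ boxes of side at most $cA^{-10}$. For small $c$, the Taylor remainder of order $q$ on each box is at most $A2^{-q}$.

Classify the fields by their derivatives of order less than $q$ at the centers of the boxes, rounded to precision $2^{-q}$. There are $O(q^{d+1})$ derivatives per box, and each has at most $\exp(Cq\log q)$ rounded values. Choosing one field from each class gives a net $\mathcal N\subset\mathcal V$ of uniform precision $CA2^{-q}$ with
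$$\log|\mathcal N|\le CA^{14d+19}.$$
The flow of a field in $\mathcal V$ and the flow of its representative differ by at most $CA2^{-q}\exp(CA^3T)\le\varepsilon^{d+3}$.

STEP 3 — Conclusion.

Fix a field in $\mathcal N$ and a time. The images of the initial points under its flow are independent and identically distributed. Consider the $W_1$ distance between their empirical distribution and their law.

Its mean is at most $Cn^{-1/(d+2)}\le C\varepsilon^{d+3}$, as one sees by counting points in cubes of side about $n^{-1/(d+2)}$. Changing one point changes it by at most $C/n$. By McDiarmid's inequality, it exceeds its mean by $\varepsilon^{d+3}$ with probability at most $\exp(-cn\varepsilon^{2d+6})$.

Take a union bound over $\mathcal N$ and over a time grid of mesh $\varepsilon^{2d+3}$. This succeeds because $30d^2-2d-6>d(14d+19)$. Speeds are at most $CA$, so the first claim follows for all times. The other claims follow because $K_\varepsilon$ and $\eta_\varepsilon$ have Lipschitz constants at most $C\varepsilon^{-d-1}$. ∎

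For the rest of this section we assume (8). All arguments are then deterministic, and
$$(\partial_t+E\cdot\nabla)p=-p\,\nabla\cdot E,\qquad \nabla\cdot E=\eta_\varepsilon*(p-\nu_m)+\nabla\cdot e. \tag{9}$$

### B. Wells

A *family of wells* consists of disjoint closed balls $B_l$ which cover the $\varepsilon$-neighborhood of the training set. Their centers $c_l$ are training points, and their radii lie between $2\varepsilon$ and $C\varepsilon$. Let $N_l$ be the number of training points in $B_l$, and let $\Omega$ be the complement of the wells. The *collar* of a well is its part within distance $\varepsilon$ of its boundary. In a well, $E_\perp$ denotes the outward radial component of $E$.

Suppose that $E_\perp<0$ on every $\partial B_l$ during $[0,t_*]$, where $t_*\le T$. A trajectory which is in $\Omega$ has then always been in $\Omega$, where $\nabla\cdot E\ge-\varepsilon$. For small $\varepsilon$ this gives

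$$(*):\qquad p\le M\exp(\varepsilon T)<2M\quad\text{on }\overline\Omega .$$

We treat two cases together.

- In case (U), $\mu_0=1$. We put $\nu=\nu_m$, $\mu=a=1/(1+t)$ and $\omega=\varepsilon$.
- In case (S), $\nu$ is smooth and positive, $(\mu,a)$ solves (5), and $\omega=(\varepsilon+W_1(\nu_m,\nu))^{1/2}$.

In both cases $v=\mu+(1-a)\nu$.

**Lemma 3 (Gauss Law)** *Let $\lambda\le C$. Assume that during $[0,t_*]$ we have $E_\perp<0$ on every $\partial B_l$, and that the collars have total $p$-mass at most $C\varepsilon$. Then for $t\le t_*$*
$$W_1(p_t,v_t)+\Big|p_t(\Omega)-\int\mu_t\Big|\le C'\omega ,$$
*where $C'$ does not depend on $t_*\le T$.*

**Proof.** Put $w=p-\mu$ on $\overline\Omega$, and define
$$Q_l=\frac{N_l}m-p(B_l),\qquad \bar Q_l=\int_{B_l}a\,d\nu_m,\qquad Z=\int_\Omega|w|+\sum_l|Q_l-\bar Q_l| .$$
The $\varepsilon$-neighborhood of the wells has volume at most $Cm\varepsilon^d\le C\varepsilon$. In particular $Z(0)\le C\varepsilon$.

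STEP 1 — We estimate the error outside the wells.

On $\Omega$ we have $\eta_\varepsilon*\nu_m=0$. Of the mass inside the wells, only that in the collars contributes to $\eta_\varepsilon*p$ there. So (9) gives
$$\|\nabla\cdot E-\mu\|_{L^1(\Omega)}\le Z+C\varepsilon .$$
By (7) and (9),
$$(\partial_t+E\cdot\nabla)w=-p\,(\nabla\cdot E-\mu)-\mu w-(E-\bar E)\cdot\nabla\mu .$$
The last term is absent in case (U). Multiply by $\operatorname{sign}w$ and integrate over $\Omega$. Since $p$ and $w$ are bounded by $(*)$, we get

$$\text{(I):}\qquad \frac d{dt}\int_\Omega|w|\le-\sum_l\int_{\partial B_l}|w||E_\perp|+C(Z+\varepsilon)+\|\nabla\mu\|_\infty\|E-\bar E\|_1 .$$

STEP 2 — We estimate the error in the charges of the wells.

Because $E_\perp$ has one sign on $\partial B_l$, Gauss's law determines the incoming flux:
$$J_l:=\int_{\partial B_l}|E_\perp|=\frac{N_l}m-\int_{B_l}\eta_\varepsilon*p-\int_{B_l}\nabla\cdot e. \tag{10}$$
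Convolution with $\eta_\varepsilon$ moves mass across a boundary only from within distance $\varepsilon$ of it. This mass is at most $C\varepsilon$ in total, by the assumption on the collars and by $(*)$. Hence $\sum_l|J_l-Q_l|\le C\varepsilon$. Also $\sum_lJ_l\le2$.

We have $\dot Q_l=-\int_{\partial B_l}(\mu+w)|E_\perp|$ and $\dot{\bar Q}_l=-\int_{B_l}\mu a\,d\nu_m$. Replacing $\mu$ by $\mu(t,c_l)$ yields
$$\frac d{dt}(Q_l-\bar Q_l)=-\mu(t,c_l)(Q_l-\bar Q_l)-\int_{\partial B_l}w|E_\perp|+r_l,\qquad\sum_l|r_l|\le C\varepsilon .$$
Therefore

$$\text{(II):}\qquad \frac d{dt}\sum_l|Q_l-\bar Q_l|\le\sum_l\int_{\partial B_l}|w||E_\perp|+C\varepsilon .$$

STEP 3 — Conclusion.

Let $\xi_l$ be the restriction of $p-(1-a)\nu_m$ to $B_l$. Its total mass is $\bar Q_l-Q_l$, and the total variations of the $\xi_l$ add up to at most $2$. Further,
$$p-v=w1_\Omega-\mu1_{\mathbb T\setminus\Omega}+\sum_l\xi_l+(1-a)(\nu_m-\nu). \tag{11}$$
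Moving each $\xi_l$ to the point $c_l$ shows that $W_1(p,v)\le C(Z+\omega)$.

In case (S) we write
$$E-\bar E=e+(K_\varepsilon-K)*(p-\nu_m)+K*(p-v)-K*(\nu_m-\nu).$$
Insert (11) and apply the last bound of (2). For the terms with $\nu_m-\nu$, use an optimal coupling, the Lipschitz continuity of $a$, and Jensen's inequality. This gives $\|E-\bar E\|_1\le C(Z+\omega)$.

The boundary terms in (I) and (II) cancel. In both cases we obtain $\dot Z\le C(Z+\omega)$, and so $Z\le C\omega$. Both claims follow. ∎

It remains to show that wells keep their contents. This is not automatic, because captured model points repel each other and their charge becomes comparable to that of the training point.

For a well $B=\overline B(y,2\varepsilon)$ with a single training point $y$, define the outside field
$$E^{\rm out}=E-K_\varepsilon*(p1_B-\delta_y/m).$$

**Lemma 4 (Single Well)** *There is $\theta=\theta(d,\varphi,M,T)>0$ with the following property. Assume $\varepsilon\le\theta^3$ and $m\varepsilon^d\le\theta^3$. Assume further that during $[0,t_*]$*
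$$p\le2M\ \text{ on }\partial B,\qquad \lambda|E^{\rm out}|\le\theta^3\ \text{ on }B. \tag{12}$$
*Then during $[0,t_*]$ we have $E_\perp<0$ on $\partial B$ and $p(B)\le1/m$, and the collar has mass at most $C\varepsilon^d$.*

**Proof.** The constants in this proof do not depend on $\theta$, which is chosen small at the end.

STEP 1 — We rescale the well.

Put $x=y+\varepsilon z$, $\tau=m\varepsilon^d$ and $t=\tau s$. Let $\pi$ be the measure $mp1_B$ in the variable $z$, and write its mass as $1-\alpha$. Trajectories obey $dz/ds=V:=\lambda E$. As long as $\alpha\ge0$, (3) and (12) give
$$V=-G+G*\pi+O(\theta^3)\qquad\text{for }|z|\le2. \tag{13}$$
Put $\alpha_*=\frac12\exp(-4MT)$, and consider the conditions
$$\text{(a) }\ \alpha\ge\alpha_*,\qquad\qquad\text{(b) }\ |V+\alpha G|\le\theta^{3/2}\ \text{ for }|z|\le2 .$$
Initially $\pi$ has mass $O(\tau)$, so both hold strictly. We assume that they hold up to some time and show that they then hold strictly at that time. By continuity they hold throughout $[0,t_*]$.

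STEP 2 — Ad (a): the well is not overfilled.

For $\theta\le|z|\le2$, the radial velocity is at most $-c\alpha_*\theta+\theta^{3/2}\le-c\alpha_*\theta/2$. So nothing leaves the well. The flux of $G$ through $|z|=2$ is one, and hence
$$0\le-\frac{d\alpha}{dt}=\int_{|z|=2}p\,|V_\perp|\le2M(\alpha+C\theta^{3/2})\le4M\alpha .$$
Since $\alpha(0)\ge3/4$, we obtain $\alpha\ge\frac32\alpha_*$.

STEP 3 — Ad (b): the captured mass acts as a point charge at the center.

By step 2, a trajectory in the well reaches $|z|\le\theta$ within a time $C\tau/\theta$, measured in $t$, and stays there. The initial mass is $O(\tau)$, and mass enters at a rate of at most $4M$. Therefore
$$\pi(|z|>\theta)\le C\tau/\theta\le C\theta^2,\qquad \int|z|^2\,d\pi\le C\theta^2. \tag{14}$$

Let $\bar z=\int z\,d\pi$. The self-interaction $\iint G(z-z')\,d\pi\,d\pi$ vanishes because $G$ is odd. The inflow contributes $O(\tau)$ to $d\bar z/ds$. So (13) and (14) give
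$$\frac{d\bar z}{ds}=-\int G\,d\pi+O(\theta^3)=-c_0\bar z+O(\theta^2).$$
As $\bar z(0)=O(\tau)$, we have $|\bar z|\le C\theta^2$ uniformly in $s$. Taylor's formula now yields
$$V+\alpha G=\int\big(G(z-z')-G(z)\big)\,d\pi(z')+O(\theta^3)=-\nabla G(z)\bar z+O(\theta^2)=O(\theta^2).$$
For small $\theta$ this is (b) with strict inequality.

STEP 4 — Conclusion.

Step 2 gives $E_\perp<0$ and $p(B)\le1/m$. By (14), the collar has $p$-mass at most $C\tau/(\theta m)=C\varepsilon^d/\theta$. ∎

### C. The memorization law

We measure the width of the kernel against the separation of the data by
$$\Lambda=\varepsilon^{d-1}\Big(m+\max_j\sum_{l\ne j}|y_j-y_l|^{1-d}\Big).$$
Let $f_t$ be the $P_t$-mass of the points at distance more than $3\varepsilon$ from the training set.

**Theorem 1 (Memorization Law)** *There is $\Lambda_0=\Lambda_0(d,\varphi,M,T)>0$ with the following property. Assume that $\Lambda\le\Lambda_0$ and $\varepsilon^{-30d^2}\le n\le\infty$. Then with probability at least $1-\exp(-1/\varepsilon)$ the following statements hold for all $t\le T$.*

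*(a) If $\mu_0=1$, then with no further assumption on the training set*
$$W_1\Big(P_t,\ \frac1{1+t}\,\mu_0+\frac t{1+t}\,\nu_m\Big)+\Big|f_t-\frac1{1+t}\Big|\le C\varepsilon .$$

*(b) For smooth positive $\mu_0$ and $\nu$, the solution of (5) satisfies*
$$W_1(P_t,v_t)+\Big|f_t-\int\mu_t\Big|\le C\big(\varepsilon+W_1(\nu_m,\nu)\big)^{1/2}.$$

**Proof.**

STEP 1 — Every training point has a well which keeps its contents.

We have $\varepsilon^{d-1}\le\lambda\le\Lambda$. For small $\Lambda_0$, the smallness assumptions of Lemmas 2 and 4 therefore hold, and the training points are at least $8\varepsilon$ apart. Take $B_j=\overline B(y_j,2\varepsilon)$.

At any time at which $p\le2M$ on $\Omega$ and $p(B_l)\le1/m$ for all $l$, (2) gives on $B_j$
$$\lambda|E^{\rm out}|\le C\lambda\Big(1+\frac1m\sum_{l\ne j}|y_j-y_l|^{1-d}\Big)\le C\Lambda_0\le\theta^3/2 .$$
In particular, (12) holds strictly for all wells at time zero. If it holds for all wells on $[0,t_*]$, then Lemma 4, $(*)$ and the last display show that it holds strictly at $t_*$. So it holds on $[0,T]$.

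STEP 2 — Conclusion.

By Lemma 4, the collars have total mass at most $Cm\varepsilon^d\le C\varepsilon$. Lemma 3 and (8) now give the bounds on $W_1$.

The indicator which defines $f_t$ lies between two $1/\varepsilon$-Lipschitz functions which vanish on the wells and equal one beyond distance $4\varepsilon$ from the data. By (8) and $(*)$, the $P_t$-integral of each is $p_t(\Omega)+O(\varepsilon)$. Lemma 3 gives the bounds on $f_t$. ∎

Part (a) does not require the data to be random or to have a density. In part (b), (6) shows that $t\int\mu_t\to1$ for every target and every positive start.

## IV. Wide Kernels Follow the Population Flow

**Theorem 2 (Population Flow)** *Let $\mu_0$ and $\nu$ be smooth and positive, and let $\varepsilon\le1/4$. For every training set and every $n\le\infty$,*
$$\mathbb E\sup_{t\le T}W_1(P_t,u_t)\le C\Big(\varepsilon+\|K_\varepsilon*(\nu_m-\nu)\|_\infty+(n\varepsilon^{d-1})^{-1/2}\Big).$$

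**Proof.**

STEP 1 — We differentiate the energy of the difference.

Put $\rho=P-u$, $H=K*\varphi_\varepsilon*\rho$ and $U=K*(u-\nu)$. Then $E=\varphi_\varepsilon*H+U+\zeta$, where
$$\|\zeta\|_\infty\le C\varepsilon+\|K_\varepsilon*(\nu_m-\nu)\|_\infty .$$
The continuity equations for $P$ and $u$ give
$$\frac d{dt}\frac12\|H\|_2^2=-\int(\varphi_\varepsilon*H)\cdot(\varphi_\varepsilon*H+\zeta)\,dP-\int H\cdot\varphi_\varepsilon*(U\rho).$$
The first term is at most $\|\zeta\|_\infty^2/4$.

STEP 2 — We bound the second term.

Since $U$ is Lipschitz and $\nabla\cdot H=\varphi_\varepsilon*\rho$,
$$|\varphi_\varepsilon*(U\rho)-U\,\nabla\cdot H|\le C\varepsilon\,(\varphi_\varepsilon*P+1).$$
The field $H$ is a gradient, so $H\,\nabla\cdot H=\nabla\cdot(H\otimes H-\frac12|H|^2I)$. Integration by parts gives $|\int H\cdot U\,\nabla\cdot H|\le C\|H\|_2^2$.

The function $\eta$ is positive on the support of $\varphi$, so $\varphi\le C\eta$. Because $P\ge0$, it follows that
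$$\|\varphi_\varepsilon*P\|_2\le C\|\eta_\varepsilon*P\|_2\le C\|\varphi_\varepsilon*\nabla\cdot H\|_2+C\le C\varepsilon^{-1}\|H\|_2+C .$$
So the second term is at most $C(\|H\|_2^2+\varepsilon^2)$.

STEP 3 — Conclusion.

Independence gives $\mathbb E\|H(0)\|_2^2\le\|K*\varphi_\varepsilon\|_2^2/n\le C\varepsilon^{1-d}/n$. Duality gives $W_1(P,u)\le\varepsilon+\|H\|_2$. Gronwall's inequality finishes the proof. ∎

## V. The Critical Width

Now let the training points be drawn independently from $\nu$, and independently of the model points. Put $h=m^{-2/(2d-1)}$. The *thinned* sample is obtained by deleting every point which has another one within distance $h$. The expected fraction deleted is $O(mh^d)=O(m^{-1/(2d-1)})$.

We write $P\to u$ on $[0,T]$ if $\sup_{t\le T}W_1(P_t,u_t)\to0$ in probability, and likewise for $v$.

**Theorem 3 (Critical Width)** *Let $m\to\infty$, $\varepsilon\to0$ and $\varepsilon^{-30d^2}\le n\le\infty$. Let $\mu_0$ and $\nu$ be smooth and positive.*

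*(a) If $\lambda\to\infty$, then $P\to u$ on every $[0,T]$, with or without thinning.*

*(b) There are positive constants $c_*=c_*(d,\varphi,M,T)$ and $T_0=T_0(d,\varphi,M)$ with the following property. Assume that $\lambda$ is bounded and*
$$\lambda\,\max_{t\le T}\|\bar E_t\|_\infty\le c_* .$$
*Then $P\to v$ on $[0,T]$ for the thinned sample. If $T\le T_0$, this also holds without thinning.*

*(c) For given sequences $\varepsilon,n$ and the sample without thinning, $P\to u$ holds for all smooth positive $\mu_0,\nu$ and all $T$ if and only if $m\varepsilon^{d-1}\to\infty$.*

**Proof.**

STEP 1 — We record the geometry of the sample.

Let $D=2d$. With probability tending to one, $W_1(\nu_m,\nu)=o(1)$ and the following two facts hold.

(I): Every ball of radius $Dh$ contains at most $D$ training points.

(II): Uniformly in $x$ and $R$,
$$\frac1m\sum_{h/2<|x-y_j|\le R}|x-y_j|^{1-d}\le CR+o(1).$$

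Ad (I): the probability of failure is at most $m(Cmh^d)^D=O(m^{-1/(2d-1)})$.

Ad (II): use Chernoff's inequality and a union bound over dyadic cubes. They show that every ball of radius $r\ge h/2$ contains at most $C(mr^d+\log m)$ points. Summation over dyadic shells gives $CR+C\log m/(mh^{d-1})$, and $mh^{d-1}=m^{1/(2d-1)}$.

These facts persist after thinning, which changes $m$ by a factor $1-o(1)$. We assume them from now on.

STEP 2 — We prove (a).

Fix a small $R$. Split $K_\varepsilon$ into a near part and a far part by a smooth cutoff between the radii $R/2$ and $R$. The far part has Lipschitz constant at most $CR^{-d}$. By (2), (I) and (II),
$$\|K_\varepsilon*(\nu_m-\nu)\|_\infty\le C/\lambda+CR+o(1)+CR^{-d}W_1(\nu_m,\nu).$$
Let $m\to\infty$ and then $R\to0$. Theorem 2 gives (a).

STEP 3 — For bounded $\lambda$, distant charges produce the field $\bar E$.

We now assume (8). Since $\lambda$ is bounded, $\varepsilon=o(h)$. Join training points at distance at most $h$, and call the connected components *clusters*. By (I), a cluster has at most $D$ points.

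Consider any family of wells. For $x$ in a well, let $S$ be the union of the wells of the same cluster, and put
$$E^{\rm rest}(x)=E(x)-K_\varepsilon*\big((p-\nu_m)1_S\big)(x).$$

(III): If $p\le2M$ on $\Omega$, $p(B_l)\le N_l/m$ for all $l$, and $W_1(p,v)=o(1)$, then $E^{\rm rest}=\bar E+o(1)$ uniformly on the wells.

To see this, split the kernel as in step 2. For large $m$, the set $S$ does not contribute to the far part. The far parts of $E^{\rm rest}$ and $K_\varepsilon*(v-\nu)$ therefore differ by at most $CR^{-d}(W_1(p,v)+W_1(\nu_m,\nu))$.

In the near parts, the bounded densities $p1_\Omega$ and $v-\nu$ contribute $O(R)$. The wells of other clusters contribute $O(R)+o(1)$ by (II). Finally, $K_\varepsilon*(v-\nu)=\bar E+O(\varepsilon)$. Letting $m\to\infty$ and then $R\to0$ proves (III).

The assumptions of (III) hold at time zero, where $p=v=\mu_0$.

STEP 4 — We prove (b) for the thinned sample.

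Take wells of radius $2\varepsilon$. Clusters are single points, so $E^{\rm rest}=E^{\rm out}$. Let $c_*\le\theta^3/2$. By (III), condition (12) holds strictly at time zero.

Suppose that it holds for all wells on $[0,t_*]$. Then Lemma 4, $(*)$ and Lemma 3 supply the assumptions of (III), uniformly in $t_*$. Hence $\lambda|E^{\rm out}|\le c_*+o(1)$, and (12) holds strictly at $t_*$. So it holds on $[0,T]$, and Lemma 3 with (8) gives $P\to v$.

STEP 5 — We construct wells for the sample without thinning.

Let $\Theta\ge8$ be a constant. A cluster has fewer than $D^2$ pairwise distances. So for each cluster we can choose
$$r\in\{\Theta\varepsilon,\Theta^3\varepsilon,\dots,\Theta^{2D^2+1}\varepsilon\}$$
such that none of its distances lies in $(r/\Theta,\Theta r]$. Being at distance at most $r/\Theta$ is then an equivalence relation on the cluster.

For each class, take the ball of radius $r$ around one of its points. All training points outside the class are farther than $\Theta r$ from the center. These balls therefore form a family of wells.

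Suppose that the assumptions of (III) hold, and that moreover $p(B_l)\le\gamma N_l/m$ for all $l$, where $\gamma\le1$. On the collar of a well of radius $r$ we then have
$$mr^{d-1}E_\perp\le-c_1+C\Theta^{1-d}+C\gamma(r/\varepsilon)^{d-1}+c_*(r/\varepsilon)^{d-1}+o(1).$$
The first term comes from the training points in the well, by (3). The second comes from the other training points of the cluster, and the third from the model mass in the wells of the cluster. The fourth comes from $E^{\rm rest}$.

Here $c_1>0$ and $C$ depend only on $d$ and $\varphi$. Choose $\Theta$ large, and then $\gamma$ and $c_*$ small. For large $m$ we obtain
$$mr^{d-1}E_\perp\le-c_1/2\quad\text{on all collars.} \tag{15}$$
In particular, (15) holds at time zero.

STEP 6 — We prove (b) without thinning.

Put $T_0=\gamma/(8M)$. Suppose that $mr^{d-1}E_\perp\le-c_1/4$ on all collars during $[0,t_*]$, where $t_*\le T\le T_0$. Then $(*)$ holds, and (10) gives $J_l\le2N_l/m$. Hence
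$$p_t(B_l)\le M|B_l|+4MtN_l/m\le\gamma N_l/m .$$
A trajectory crosses a collar in time at most $C\varepsilon\lambda\le C\varepsilon$. The collars therefore have total mass at most $C\varepsilon$.

Lemma 3 applies and gives $W_1(p,v)=o(1)$. So step 5 yields the stronger bound (15) on $[0,t_*]$. By continuity, (15) holds on $[0,T]$. Lemma 3 with (8) gives $P\to v$.

STEP 7 — Conclusion.

Sufficiency in (c) is part (a). If $\lambda$ does not tend to infinity, pass to a subsequence on which it is bounded. Take $\mu_0=1$ and $\nu=1+\sigma\cos(2\pi x_1)$, where $x_1$ is the first coordinate and $0<\sigma<1$. Then
$$\bar E_t=\frac{K*(1-\nu)}{1+t}=O(\sigma).$$
For small $\sigma$, part (b) gives $P\to v$ on $[0,T_0]$. By Lemma 1, $v\ne u$ on this interval. ∎

## VI. Conclusion

The Poisson equation gives the Coulomb kernel its good convergence for densities. It also makes the flux into a narrow well equal to the charge which the well still lacks. Since the total charge does not decrease when the sample grows, more data at bounded $m\varepsilon^{d-1}$ do not remove the effect. In the setting of Theorem 3, the condition $\varepsilon\gg m^{-1/(d-1)}$ is exactly what the population theory needs.

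We have not determined the limit when $\lambda$ is bounded and $\lambda\|\bar E\|_\infty$ is large, or at long times when near-duplicates are kept. Model samples of size comparable to $m$, and windows with tails such as that of the Plummer kernel, are also not covered. The exponent $30d^2$ has not been optimized.
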